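# A Tight Communication–Computation Trade-off for Decentralized Local SGD under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ workers that minimize a common function with condition number $\kappa$ by Decentralized Local SGD, under gradient noise of variance at most $c\|\nabla F\|^2+\sigma^2$. Qin, Etesami and Uribe showed that a horizon-independent number of gossip rounds controls the error caused by $\sigma^2$. We ask how far the other part of their bound, the decay of the initial error, can be improved. Let $\alpha_m=\pi/(2\pi-2\arctan\sqrt{c/m})$, and let $w$ be the smallest positive mixing weight. For any predetermined step sizes and communication times, halving every worker's error with $R$ rounds takes
$$\Omega\Big(\max\Big\{\kappa^{\alpha_n},\ \kappa^{\alpha_1}\big(1+R\ln\tfrac1w\big)^{1-\alpha_1/\alpha_n}\Big\}\Big)$$
iterations. On the quadratic problems behind this bound, we attain it on every network with comparable weights. The constants do not depend on $n$ or on the spectral gap. For general smooth strongly convex functions, we prove an upper bound of the same shape with weaker exponents.

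## 1 Introduction

Stochastic Gradient Descent (SGD) is often parallelized by giving each of $n$ workers its own copy of the iterate. In Decentralized Local SGD, the workers take $T$ gradient steps, and after $R$ of those steps they average with their neighbors in a graph. The basic question is how many iterations a given number of rounds can save.

Qin, Etesami and Uribe (2020) studied this method for an $L$-smooth, $\mu$-strongly convex function under strong-growth noise. With steps $2/(\mu(t+\beta))$ and growing communication intervals, they proved
$$\mathbb E F(\bar x^T)-F^*\le \frac{\beta^2(F(x^0)-F^*)}{T^2}+\frac{2L\sigma^2}{n\mu^2T}+\frac{144L^2\sigma^2}{(1-\rho^2)\mu^3TR}.\tag{1}$$
Here $1-\rho$ is the spectral gap, and $\beta\ge\max\{9\kappa^2c\ln(1+T/2\kappa^2)+2\kappa(1+c/n),\,2\kappa^2\}$.

The last two terms show that a fixed number of rounds gives a linear speedup once $T$ is large. The first term is the only one that involves $c$, and the only one left when $\sigma=0$. It promises no progress before iteration $\beta$, and it does not improve with $R$.

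This paper studies how short that initial phase can be made by choosing the step sizes and communication times freely. The answer differs from (1) in three ways. Workers change the exponent of $\kappa$. A fixed number of rounds captures none of this gain. Finally, on the quadratic problems that we solve exactly, the value of a round is the logarithm of the degree, whatever the spectral gap.

### 1.1 Related Work

Bound (1) extends the server-based analysis of Spiridonoff et al. (2020) and complements that of Koloskova et al. (2020). The lower bounds for Local SGD by Woodworth et al. (2020) and Glasgow et al. (2022) concern a constant step size, equal intervals and additive noise. Novoselov et al. (2026) obtain minimax rates over all server-based algorithms under weak growth.

The closest work on networks is Vogels et al. (2023). They show, exactly for isotropic random quadratics, that gossip permits a larger constant step size in a way that the spectral gap does not predict. Takezawa et al. (2026) use the whole spectrum of the mixing matrix. Neither optimizes over step-size sequences and communication times.

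Long steps accelerate exact gradient descent to $\sqrt\kappa$ iterations on quadratics (Young, 1953) and to about $\kappa^{0.79}$ in general (Altschuler and Parrilo, 2023). The latter rate is sharp (Jeong and Hong, 2026). Long steps have also been studied under bounded variance (Bai et al., 2025; Bai and Zhou, 2026) and under deterministic relative errors (Vernimmen and Glineur, 2025). These works have one worker. We borrow from this literature the ideas of nesting long steps recursively and of interleaving steps of different sizes (see also Agarwal et al., 2021). Exponents determined by an angle appear in Yarotsky (2025), for methods with memory.

Several of our tools are classical: growth estimates for polynomials (Ransford, 1995), the two-walk second-moment formula for directed polymers (Bolthausen, 1989), Nash's (1958) method for return probabilities, and the regularization estimate for gradient flows (Ambrosio et al., 2008).

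Our lower bound is specific to Decentralized Local SGD. With momentum, one worker already attains the order $\sqrt\kappa$ for fixed $c$ (Vaswani et al., 2019).

### 1.2 Contributions and Organization

- Theorem 1 gives a lower bound for every network, step-size sequence and set of communication times.
- Theorem 2 matches it on a quadratic test family, uniformly in $n$, $\kappa$, $R$, the accuracy and the spectral gap. The main device is a placement of the steps among the rounds under which a poorly mixing network behaves almost like a server.
- Theorem 3 shows that a trade-off of this shape holds on the whole class covered by (1).

Section 2 fixes the model and Section 3 contains the results. Section 4 evaluates them on examples, and Section 5 lists open questions. The remaining proofs are in Section 6.

**Notation.** For $b>0$ put
$$\phi_b(u)=(1-u)^2+bu^2,\qquad \psi_b=\ln\phi_b,\qquad \alpha(b)=\frac{\pi}{2(\pi-\arctan\sqrt b)}.$$
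The function $\alpha$ increases from $1/2$ to $1$. We write $\alpha_m=\alpha(c/m)$ and $y_+=\max\{y,0\}$.

## 2 Problem Formulation

There are $n\ge2$ workers and a symmetric, nonnegative, doubly stochastic matrix $W=[w_{ij}]$. Its second largest eigenvalue modulus is $\rho<1$. Its smallest positive entry is $w$, so $w\le1/2$. The first two assumptions are those of (1).

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$, and denote the minimizer by $x^*$ and the minimum by $F^*$.

**Assumption 2.** Worker $i$ observes $\nabla F(x_i)+\epsilon_i$. Given the past, the noises are independent and centered, and $\mathbb E\|\epsilon_i\|^2\le c\|\nabla F(x_i)\|^2+\sigma^2$. We take $c>0$.

**Algorithm 1 (Decentralized Local SGD).** Start every column of $X^0\in\mathbb R^{d\times n}$ at $x^0$. For $t=0,\dots,T-1$, set
$$X^{t+1}=(X^t-\eta_tG(X^t))W_t,$$
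where $G$ holds the stochastic gradients, $W_t=W$ for $t\in\mathcal I$, and $W_t=I$ otherwise.

A *schedule* is a deterministic choice of $T$, the steps $\eta_t\in\mathbb R$ and the set $\mathcal I$. It may depend on $\mu,L,c,W$, and it uses $|\mathcal I|$ rounds. A step of size zero still counts as an iteration.

The *test problems* are
$$F(x)=\tfrac12\sum_j\lambda_jx_j^2,\quad \lambda_j\in[\mu,L],\qquad\text{with stochastic partial derivatives }\lambda_jx_j(1+z_j),\quad z_j\sim\mathcal N(0,c).$$
They satisfy both assumptions with $\sigma=0$. This is the benchmark of Qin et al. (2020, Section 4.1), with unequal curvatures and without additive noise.

Fix $\varepsilon\in(0,1/2]$, and write $\ell=\ln(1/\varepsilon)$ and $\Delta=F(x^0)-F^*$. We consider two targets, each with its own *budget* $B$:

- **Worker target:** $\mathbb EF(x_i^T)-F^*\le\varepsilon\Delta$ for every $i$. Here $B=R\ln(1/w)$.
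- **Average target:** $\mathbb EF(\bar x^T)-F^*\le\varepsilon\Delta$, where $\bar x^T$ is the network average, as in (1). Here $B=R\ln(1/w)+\ln n$.

The matching upper bound uses one more condition.

**Assumption 3.** All positive entries of $W$ lie in $[w,Mw]$.

For uniform weights on the closed neighborhoods of a regular graph, $M=1$ and $1/w$ is the degree plus one. This includes exact averaging by a server. The paths in the experiments of Qin et al. have $M=1$ and $w=1/2$.

## 3 Main Results: Iteration and Communication Complexity

Define
$$\mathcal T(B)=\ell\,\max\Big\{\kappa^{\alpha_n},\ \kappa^{\alpha_1}(1+B/\ell)^{1-\alpha_1/\alpha_n}\Big\}.$$

**Theorem 1.** *Let $\kappa\ge2$, and fix either target. If a schedule with at most $R$ rounds meets it on all one-dimensional test problems, then $T\ge\mathcal T(B)/256$.*

**Theorem 2.** *Let Assumption 3 hold, and fix either target. For every integer $R\ge0$, some schedule with at most $R$ rounds and $T\le C\,\mathcal T(B)$ meets it on all test problems. The constant $C$ depends only on $c$ and $M$.*

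The coordinates of a test problem evolve separately. We may therefore take $d=1$, $x^0=1$, $\mu=1$ and $\lambda\in[1,\kappa]$. Let $e(\lambda)$ denote $\max_i\mathbb E(x_i^T)^2$ for the worker target and $\mathbb E(\bar x^T)^2$ for the average target. The requirement is $e(\lambda)\le\varepsilon$ for all $\lambda$.

Theorem 1 rests on two lemmas, proved in Section 6.

**Lemma 1.** *Every schedule with at most $R$ rounds satisfies*
$$e(\lambda)\ge\prod_t\phi_{c/n}(\eta_t\lambda)\qquad\text{and}\qquad e(\lambda)\ge \exp(-B)\prod_t\phi_c(\eta_t\lambda).$$

Both products are values of a single polynomial. If $p(z)=\prod_t(1-\eta_tz)$, then $\prod_t\phi_b(\eta_t\lambda)=|p(\lambda(1+i\sqrt b))|^2$. Put
$$U(z)=\ell+\ln|p(z)|^2,\qquad U^*(s)=\max_{|z-1|=s}U(z),\qquad r=\kappa-1.$$

**Lemma 2.** *Suppose that $U(\lambda(1+i\sqrt b))\le D$ for all $\lambda\in[1,\kappa]$. Then $U^*(r)\le D+4T$, and*
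$$U^*(s)\le D+2(s/s')^{\alpha(b)}\,(U^*(s')-D)_+\qquad(0<s\le s'\le r).$$

**Proof of Theorem 1.** By Lemma 1, Lemma 2 applies both with $(b,D)=(c/n,0)$ and with $(b,D)=(c,B)$. Also $U^*(1)\ge U(0)=\ell$. Hence $U^*(r)\le4T$, and
$$\tfrac12\ell s^{\alpha_n}\le U^*(s)\le B+8T(s/r)^{\alpha_1}\qquad(1\le s\le r).\tag{2}$$
The left inequality at $s=r$ gives $T\ge\ell r^{\alpha_n}/8\ge\ell\kappa^{\alpha_n}/16$.

Now let $y=1+B/\ell$ and $s=(4y)^{1/\alpha_n}$, and recall that $1\le\alpha_1/\alpha_n\le2$. If $s\le r$, then (2) gives $8T(s/r)^{\alpha_1}\ge\ell y$, so
$$T\ge\ell\kappa^{\alpha_1}y^{1-\alpha_1/\alpha_n}/256.$$
If $s>r$, then
$$T\ge\ell r^{\alpha_n}/8\ge\ell r^{\alpha_1}s^{\alpha_n-\alpha_1}/8\ge\ell\kappa^{\alpha_1}y^{1-\alpha_1/\alpha_n}/64.\qquad\blacksquare$$

Theorem 2 needs three lemmas. The first says that a budget $B$ lets about $B$ steps see a reduced noise level, and that the first of these steps see almost $c/n$.

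**Lemma 3.** *Let Assumption 3 hold and let $\vartheta\in(0,1]$. There is $C_1=C_1(\vartheta,M)$ with the following property. If $1\le K\le B/C_1$, then any steps $\eta_1,\dots,\eta_K$ and $\tilde\eta_1,\dots,\tilde\eta_{K'}$ can be arranged into a schedule with at most $R$ rounds and at most $C_1K+K'$ iterations such that, for all $\lambda$,*
$$e(\lambda)\le\prod_{k\le K}\phi_{c/n+c\vartheta(k/K)^{1/4}}(\eta_k\lambda)\ \prod_{k\le K'}\phi_c(\tilde\eta_k\lambda).$$

The next lemma uses these low-noise steps to remove the error at small curvatures, at the price of amplifying it at large curvatures. The last lemma repairs that amplification without communication.

**Lemma 4.** *There are $\vartheta\in(0,1]$ and $C_2\ge1$, depending only on $c$, with the following property. For integers $K\ge J\ge C_2$ and $\Lambda=\frac13(K/J)^{1/\alpha_n}$, there are $2K$ steps such that*
$$\sum_{k\le2K}\psi_{c/n+c\vartheta(k/(2K))^{1/4}}(\eta_k\lambda)\le-J+C_2K\ln(1+\lambda/\Lambda)\qquad(\lambda\ge1).$$

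**Lemma 5.** *There is $C_3=C_3(c)$ with the following property. For $D\ge1$ and $0<\Lambda\le\kappa$, there are at most $C_3D(\kappa/\Lambda)^{\alpha_1}$ steps such that*
$$\sum_k\psi_c(\tilde\eta_k\lambda)\le C_3-D\ln(1+\lambda/\Lambda)\qquad(0<\lambda\le\kappa).$$

**Proof of Theorem 2.** Take $\vartheta$ from Lemma 4, and let $J=\lceil\ell+C_2+C_3\rceil=\Theta(\ell)$.

Suppose first that $B<2C_1J$. Use Lemma 5 with $\Lambda=1$ and $D=2J$, and never communicate. Then $\ln e(\lambda)\le C_3-2J\ln2\le-\ell$. Since $B/\ell=O(1)$, we have $T=O(\ell\kappa^{\alpha_1})=O(\mathcal T(B))$.

Otherwise let $K=\lfloor\min\{B/(2C_1),J\kappa^{\alpha_n}\}\rfloor\ge J$. Take the $2K$ steps of Lemma 4, for which $\Lambda\le\kappa$, and the steps of Lemma 5 with $D=C_2K$. Arrange them by Lemma 3. The logarithmic terms cancel, so $\ln e(\lambda)\le C_3-J\le-\ell$. Moreover,
$$T=O\big(K(\kappa/\Lambda)^{\alpha_1}\big)=O\big(J\kappa^{\alpha_1}(K/J)^{1-\alpha_1/\alpha_n}\big)=O(\mathcal T(B)),$$
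because $K/J=\Theta(\min\{1+B/\ell,\kappa^{\alpha_n}\})$. $\blacksquare$

### 3.1 A Fixed Number of Rounds

In the regime of (1), $R$ depends only on the network.

**Corollary 1.** *Fix $c$, $W$ and $R$. Halving the error on all test problems takes $\Theta(\kappa^{\alpha_1})$ iterations. One worker alone attains this order.*

This follows from Theorem 1 and the first case in the proof of Theorem 2. Thus no choice of steps and intervals can give a guarantee of the form (1) with $\beta=o(\kappa^{\alpha_1})$ and $R$ independent of $\kappa$.

### 3.2 A Growing Number of Rounds

With enough rounds the complexity falls to $\Theta(\ell\kappa^{\alpha_n})$. The speedup over one worker running Algorithm 1 is then of order $\kappa^{\alpha_1-\alpha_n}$, which is unbounded even for $n=2$.

**Corollary 2.** *Fix $c$ and $M$, and consider the worker target on the test problems. As $\kappa\to\infty$, the number of rounds necessary and sufficient for $T=O(\ell\kappa^{\alpha_n})$ is*
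$$\Theta\big(\lceil\ell\kappa^{\alpha_n}/\ln(1/w)\rceil\big).$$

Indeed, $\mathcal T(B)/(\ell\kappa^{\alpha_n})=\max\{1,\kappa^{\alpha_n}/(1+B/\ell)\}^{\alpha_1/\alpha_n-1}$, and this exponent lies between $\alpha_1/\alpha_2-1>0$ and $1$. So the full speedup allows only $O(\ln(1/w))$ local steps per round on average.

### 3.3 General Strongly Convex Functions

Theorem 1 is also a lower bound for the whole class defined by Assumptions 1 and 2. On that class we have the following upper bound.

**Theorem 3.** *There are absolute constants $\gamma,C>0$ with the following property. Put $a_m=1-\gamma/\sqrt{1+c/m}$. For every $\Lambda\in[1,\kappa]$ and integer $k\ge1$, there is a schedule with*
$$R\le\frac{Ck\ln(2n)}{1-\rho}\,\Lambda^{a_n},\qquad T\le R+Ck(1+c)\,\Lambda^{a_n}(\kappa/\Lambda)^{a_1}$$
*such that, under Assumptions 1 and 2,*
$$\mathbb EF(\bar x^T)-F^*\le2^{-k}\Delta+\frac{C\sigma^2}{(1+c)\mu}.$$

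To compare the two bounds, fix $c$, $W$ and $q\in[0,1]$, and let $\sigma=0$. Allow a sufficiently large constant times $\kappa^q$ rounds, and put
$$s=\frac{q}{\sqrt{1+c/n}}+\frac{1-q}{\sqrt{1+c}}.$$
Then the optimal worst-case halving time lies between $\Omega(\kappa^{1-3s})$ and $O(\kappa^{1-\gamma s})$. The upper bound is Theorem 3 with $\Lambda=\kappa^q$. The lower bound follows from Theorem 1, using $\alpha_n\ge1/2$ and
$$1-\alpha(b)\le\tfrac2\pi\arcsin\big((1+b)^{-1/2}\big)\le(1+b)^{-1/2}.$$
The saving in the exponent is therefore determined up to an absolute factor. Our value of $\gamma$ is very small, and we do not determine the exact exponent on this class.

## 4 Numerical Examples

We evaluate the formulas at $c=15$, the noise level in the experiments of Qin et al. These are values of the exponents, not simulations. One worker needs order $\kappa^{0.861}$ iterations on the test problems. On a path, the worker target with $\varepsilon=1/2$ has the following orders.

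| Workers | Iterations with $R\ge1$ rounds, before saturation | Iterations at saturation |
|---|---|---|
| $2$ | $\kappa^{0.861}R^{-0.053}$ | $\kappa^{0.818}$ |
| $4$ | $\kappa^{0.861}R^{-0.123}$ | $\kappa^{0.767}$ |
| $20$ | $\kappa^{0.861}R^{-0.331}$ | $\kappa^{0.647}$ |
| $64$ | $\kappa^{0.861}R^{-0.476}$ | $\kappa^{0.584}$ |
| $n\ge\ln^2\kappa$ | $\kappa^{0.861}R^{-0.723}$ | $\kappa^{1/2}$ |

The last row uses $\alpha_n-1/2\le\sqrt{c/n}/\pi$. Every worker on an arbitrarily long path thus attains the noiseless Chebyshev rate, although the spectral gap tends to zero. A bounded-degree expander gives the same table. On the complete graph, $R$ is replaced by $R\ln n$.

## 5 Conclusion

We found the communication–computation trade-off of Decentralized Local SGD on quadratics with multiplicative noise, and showed that its shape persists for all smooth strongly convex functions. The constants in our constructions are large, so they describe the limits of the method rather than a practical tuning rule.

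For general functions, the exact exponent remains open, as does the removal of the spectral gap from Theorem 3. Adaptive schedules and high-probability targets are not covered by Theorem 1.

## 6 Auxiliary Results and Proofs

### 6.1 The lower bound

**Proof of Lemma 1.** Let $\Sigma_{ij}=\mathbb E[x_ix_j]$, $q=\frac1n\operatorname{tr}\Sigma$ and $m=\mathbb E\bar x^2$. With $u=\eta_t\lambda$, a gradient step maps $\Sigma$ to $(1-u)^2\Sigma+cu^2\operatorname{diag}(\Sigma)$. A round maps it to $W\Sigma W$. The entries of $\Sigma$ therefore stay nonnegative, and $q/n\le m\le q$.

A gradient step multiplies $q$ by $\phi_c(u)$, and sends $m$ to $(1-u)^2m+\frac cnu^2q\ge\phi_{c/n}(u)m$. A round preserves $m$. It multiplies $q$ by at least $w$, because $\operatorname{tr}(W\Sigma W)\ge\sum_j(W^2)_{jj}\Sigma_{jj}$ and $(W^2)_{jj}=\sum_kw_{jk}^2\ge w$.

At time $T$ we thus have $q\ge m\ge\prod_t\phi_{c/n}(\eta_t\lambda)$ and $nm\ge q\ge w^R\prod_t\phi_c(\eta_t\lambda)$. This covers both targets. $\blacksquare$

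**Proof of Lemma 2.** The steps are real, so $|p(x+iy)|$ is even in $y$ and nondecreasing in $|y|$. Hence $U\le D$ on $\{1\le x\le\kappa,\ |y|\le\sqrt b\,x\}$. With $\theta=\arctan\sqrt b$, this set contains the sector $\{1+te^{i\varphi}:0\le t\le r,\ |\varphi|\le\theta\}$.

Bernstein's lemma states that a polynomial of degree at most $T$ that is bounded by $1$ on $[-1,1]$ is bounded at $\xi\in\mathbb C$ by $\max_\pm|\xi\pm\sqrt{\xi^2-1}|^T$. The affine map from $[1,\kappa]$ to $[-1,1]$ sends the circle $|z-1|=r$ into $|\xi|\le3$. Since $3+\sqrt{10}<e^2$, we get $U^*(r)\le D+4T$.

Next, $\xi=((1-z)/s')^{\alpha(b)}$ maps the part of the disc $|z-1|<s'$ outside the sector conformally onto the right half of the unit disc. On that half disc,
$$h=\frac4\pi\operatorname{Re}\arctan\xi=\frac2\pi\arctan\frac{2\operatorname{Re}\xi}{1-|\xi|^2}$$
is harmonic. It equals $0$ on the diameter and $1$ on the arc, and $0\le h\le\frac4\pi\arctan|\xi|\le2|\xi|$.

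The function $U$ is subharmonic and bounded above on the region. The maximum principle, which permits the two exceptional corner points, gives $U-D\le(U^*(s')-D)_+\,h$ there. On the sector itself $U\le D$. The claim follows. $\blacksquare$

### 6.2 Placing the steps among the rounds

We first prove a version of the classical return bound for regular graphs.

**Lemma 6.** *Under Assumption 3, for all $i$ and all $g\ge1$,*
$$(W^{2g})_{ii}\le\tfrac1n+\omega(g),\qquad\text{where }\omega(g)=4M\sqrt w\,g^{-1/4}.$$

**Proof.** Let $f$ be the $i$-th column of $W^g$, and let $s_g=\|f\|^2-1/n=(W^{2g})_{ii}-1/n$. This sequence is nonincreasing and lies in $[0,1]$. Assume $s=s_g>0$.

Form the graph on $\{1,\dots,n\}\times\{0,1\}$ that joins $(k,0)$ to $(j,1)$ with weight $w_{jk}$. It is connected because $\rho<1$. Let $h$ equal $f$ on the first layer and $Wf$ on the second. Then $h\ge0$, its sum is $2$, and
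$$s_g-s_{g+1}=\sum_{j,k}w_{jk}\big(f_k-(Wf)_j\big)^2=:\mathcal D.$$

Since $\max f\ge\|f\|^2$, some vertex has $h\ge1/n+s$. Take a shortest path, of length $l$, from that vertex to the nonempty set $\{h\le1/n+s/2\}$. By Cauchy–Schwarz, $\mathcal D\ge ws^2/(4l)$. The first $l$ vertices of the path have $h>s/2$.

If one of them gives total weight at least $1/2$ to neighbors with $h\le s/4$, then $\mathcal D\ge s^2/32$. Otherwise each has at least $1/(2Mw)$ neighbors with $h>s/4$. No vertex is adjacent to more than three vertices of a shortest path, so $\frac{l}{6Mw}\cdot\frac s4\le2$. In both cases $\mathcal D\ge s^3/(192M)$.

It follows that $s_{g+1}^{-2}\ge s_g^{-2}+1/(96M)$ for $g\ge0$, and so $s_g\le\sqrt{96M/g}$. Also $s_g\le s_1\le Mw$ for $g\ge1$. The geometric mean of these two bounds is at most $\omega(g)$. $\blacksquare$

**Proof of Lemma 3.** Say that step $t$ lies in *slot* $g(t)=|\mathcal I\cap\{t,\dots,T-1\}|$. Any assignment of steps to slots $0,\dots,R'$ can be realized by adding $R'$ communicating iterations of step size zero.

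Let $Y,Y'$ be independent Markov chains with transition matrix $W$, both started at $i$. Write $u_t=\eta_t\lambda$, and let $z_{t,j}$ be worker $j$'s noise at time $t$. Unrolling the algorithm gives $x_i^T=\mathbb E_Y\prod_t(1-u_t-u_tz_{t,Y_{g(t)}})$. Hence
$$\mathbb E(x_i^T)^2=\mathbb E\prod_t\Big[(1-u_t)^2+cu_t^2\,\mathbf 1\{Y_{g(t)}=Y'_{g(t)}\}\Big].\tag{3}$$
The same formula gives $\mathbb E(\bar x^T)^2$ if the starting points are independent and uniform.

Put the steps $\tilde\eta_k$ in slot $0$, and bound their indicators by $1$. After expanding the product (3), it suffices to find slots $g_1,\dots,g_K$ such that
$$\mathbb P\big(Y_{g_k}=Y'_{g_k}\text{ for all }k\in A\big)\le\prod_{k\in A}\Big(\frac1n+\vartheta(k/K)^{1/4}\Big)\quad\text{for all }A\subseteq\{1,\dots,K\}.\tag{4}$$

We start with the worker target. Let
$$H=1+\big\lfloor\ln(1/(Mw))/\ln(2/\vartheta)\big\rfloor_+.$$
Then $H\ge\ln(1/w)/\ln(2M/\vartheta)$ and $w^2H\le1$. If $H\ge2$, then $Mw\le(\vartheta/2)^{H-1}$. We will use two facts: $j!/j^j\ge e^{1-j}$, and the probability of a collision in any positive slot, given the earlier slots, is at most $Mw$.

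*Case $K<H$.* Put all $K$ steps in slot $1$. This uses one round, which is available because $B>0$. For nonempty $A$, the left side of (4) is at most $Mw\le(\vartheta/2)^K$. The right side is at least $\vartheta^K(K!/K^K)^{1/4}\ge(\vartheta/2)^K$.

*Case $K\ge H$.* Let $m=\lceil K/H\rceil$ and $S=\lceil2(8M/\vartheta)^4\rceil$, and let $N$ be the power of two in $(m,2m]$. For $k=2^j+a\le m$ with $0\le a<2^j$, set
$$g_k=SN(2a+1)/2^{j+1}.$$
These are integers below $2Sm$. The point $g_k$ is at distance at least $Sm/(2k)$ from $0,g_1,\dots,g_{k-1}$.

Let $A\subseteq\{1,\dots,m\}$. By the Markov property and Lemma 6, the left side of (4) is at most the product of $\nu(g)=1/n+\omega(g)$ over the consecutive gaps $g$ of $\{0\}\cup\{g_k:k\in A\}$.

Build this set by inserting its points in increasing order of $k$. A new point either adds a gap at the right end, or splits a gap into parts $g\le g'$. In the latter case $\omega(g')\le\omega(g)$ and $\omega(g')\le2\omega(g+g')$, so
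$$\nu(g)\nu(g')\le\Big(\frac1n+2\omega(g)\Big)\nu(g+g').$$
In either case, inserting $g_k$ multiplies the product by at most
$$\frac1n+2\omega\Big(\frac{Sm}{2k}\Big)\le\frac1n+8M\Big(\frac{2w^2H}{S}\Big)^{1/4}\Big(\frac kK\Big)^{1/4}\le\frac1n+\vartheta\Big(\frac kK\Big)^{1/4}.$$
This proves (4) for such $A$.

Each remaining index has the form $k=jm+a$ with $1\le j<H$ and $1\le a\le m$. Put it in slot $2Sm+a$, and note that $k/K\ge j/H$. Each of these later slots that $A$ uses contributes a factor of at most $Mw$ to the left side of (4). It contributes at least
$$\prod_{j=1}^{H-1}\vartheta(j/H)^{1/4}\ge(\vartheta/2)^{H-1}\ge Mw$$
to the right side. Thus (4) holds for every $A$.

The number of rounds is at most $3Sm\le6SK/H$. For large enough $C_1$, this is at most $R$ and at most $(C_1-1)K$.

Finally, consider the average target. If $R\ln(1/w)\ge B/2$, double $C_1$ and use the construction above together with Jensen's inequality. Otherwise $\ln n\ge B/2$, and we put every step in slot $0$. The collision probability is then $1/n\le(\vartheta/2)^K$ for large enough $C_1$, which gives (4) as in the first case. $\blacksquare$

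### 6.3 Choosing the step sizes

For $0<\zeta<1$ and $y>0$ we have $\int_0^\infty\ln(1+ys^{-1/\zeta})\,ds=\pi y^\zeta/\sin\pi\zeta$. Both sides are analytic on $\mathbb C\setminus(-\infty,0]$. Taking real parts at $y=-1-i\sqrt b$ gives
$$I(\zeta,b):=\int_0^\infty\psi_b(s^{-1/\zeta})\,ds=\frac{2\pi(1+b)^{\zeta/2}}{\sin\pi\zeta}\cos\frac{\pi\zeta}{2\alpha(b)}.\tag{5}$$
In particular, $I(\alpha(b),b)=0$.

For $x>0$, the function $f(s)=\psi_b((x/s)^{1/\zeta})$ decreases to $-\ln(1+1/b)$ and then increases to $0$. Each $f(k)$ exceeds $\int_{k-1}^kf$ by at most the upward variation of $f$ on $[k-1,k]$. So for integers $0\le J\le K$,
$$\sum_{k=J+1}^Kf(k)\le\int_J^Kf(s)\,ds+\ln(1+1/b).\tag{6}$$

**Proof of Lemma 4.** In this proof $C$ denotes constants that depend only on $c$, and not on $\vartheta$. Write
$$b=c/n,\qquad \alpha=\alpha_n,\qquad \gamma_c=(1-\alpha_1)/8,\qquad \alpha'=\alpha+\gamma_c.$$
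Then $\gamma_c\le1/16$ and $\alpha'\le\alpha_1+\gamma_c<1$. For $k\le K$, set
$$\eta_{2k-1}=\Lambda^{-1}(K/k)^{1/\alpha}\,\mathbf 1\{k>J\},\qquad \eta_{2k}=\Lambda^{-1}(K/k)^{1/\alpha'}.$$
Both steps have noise level at most $b_k=b+c\vartheta(k/K)^{1/4}\le2c$. The second family will pay for the excess of $b_k$ over $b$. Let $v=\lambda/\Lambda$.

If $v\ge1/2$, each of the two terms with index $k$ is at most $\ln(1+2c)+2\ln(1+v)+4\ln(K/k)$. The whole sum plus $J$ is then at most $CK\ln(1+v)$, as required.

Now let $v<1/2$. For $\zeta\in\{\alpha,\alpha'\}$, put
$$x=Kv^\zeta,\qquad u_k=(x/k)^{1/\zeta},\qquad \mathcal S_\zeta=\sum_{k=1}^K\psi_{b_k}(u_k).$$
For $\zeta=\alpha$, the $J$ terms omitted from our steps have $u_k\ge3\lambda$. The sum in the lemma is therefore at most
$$\mathcal S_\alpha+\mathcal S_{\alpha'}-2J\ln(2\lambda).\tag{7}$$

To bound $\mathcal S_\zeta$, let $b'=b+c\vartheta(4x/K)^{1/4}+(1+x)^{-2}\le3c+1$. For $k\le4x$ we have $b_k\le b'$. For $k>4x$ we have $u_k\le x/k<1/4$, so
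$$\psi_{b_k}(u_k)-\psi_{b'}(u_k)\le2c\vartheta(k/K)^{1/4}(x/k)^2.$$
These differences sum to at most $C\vartheta x(x/K)^{1/4}$.

Apply (6) with noise level $b'$, and extend the integral from $[0,K]$ to $[0,\infty)$. The extension costs at most $CKv$, because $-\psi_{b'}(u)\le4u$ for $u\le1/2$. Hence
$$\mathcal S_\zeta\le xI(\zeta,b')+CKv+2\ln(2+x)+C\vartheta x(x/K)^{1/4}.$$
By (5), $I$ is uniformly Lipschitz in $\sqrt b$ over the present range of parameters, so
$$xI(\zeta,b')\le xI(\zeta,b)+Cx\sqrt{b'-b}\le xI(\zeta,b)+C\sqrt\vartheta\,x(x/K)^{1/8}+C.$$
Here $x(x/K)^{1/8}=Kv^{9\zeta/8}\le Kv^{\alpha'}$ and $x\le Kv^\alpha\le3J\lambda$. Also, (5) gives $I(\alpha,b)=0$ and $I(\alpha',b)\le-\gamma_c$. Thus (7) is at most
$$(C\sqrt\vartheta-\gamma_c)Kv^{\alpha'}+CKv+\big[C+4\ln(5J\lambda)-2J\ln(2\lambda)\big].$$
Choose $\vartheta$ so that the first term is nonpositive. Since $2\ln2>1$, the bracket is at most $-J$ for all $\lambda\ge1$ once $J$ is large enough. Finally, $v\le2\ln(1+v)$. $\blacksquare$

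**Proof of Lemma 5.** Let $\alpha=\alpha_1$. By (5),
$$Z(v):=\int_0^1\psi_c(vs^{-1/\alpha})\,ds=-\int_1^\infty\psi_c(vs^{-1/\alpha})\,ds.$$
The integrand is first positive and then negative on $(0,\infty)$, so $Z(v)>0$. Moreover $Z$ is continuous, $Z(v)\sim2\alpha v/(1-\alpha)$ as $v\to0$, and $Z(v)\sim2\ln v$ as $v\to\infty$. Hence $C^{-1}\ln(1+v)\le Z(v)\le C\ln(1+v)$ for some $C=C(c)\ge1$.

Let $J=\lceil CD\rceil$, $K=\lceil J(\kappa/\Lambda)^\alpha\rceil$ and $\tilde\eta_k=\Lambda^{-1}(J/k)^{1/\alpha}$, so that $\tilde\eta_K\le1/\kappa$. By (6), the steps with $J<k\le K$ contribute at most
$$\ln(1+1/c)+KZ(\tilde\eta_K\lambda)-JZ(\lambda/\Lambda)\le\ln(1+1/c)+CK\lambda/\kappa-D\ln(1+\lambda/\Lambda).$$
Append $\lceil CK(1+c)\rceil$ steps of size $1/((1+c)\kappa)$. They cancel the middle term, because $\psi_c(u)\le-u$ for $0\le u\le1/(1+c)$. $\blacksquare$

### 6.4 Proof of Theorem 3

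We compare the algorithm with gradient flow. One recursive construction is applied twice: first to local steps, and then to local phases followed by gossip.

Let $\mathcal H$ be a Euclidean space, and let $P$ be the orthogonal projection onto a subspace $\mathcal V$. Let $f$ be a convex function on $\mathcal V$ with Lipschitz gradient, and let $S_h$ be its gradient flow. Put $\varsigma^2=\sigma^2/(1+c)$ and
$$\Psi_\tau(x)=\varsigma^2+\min_{z\in\mathcal V}\big\{\|\nabla f(z)\|^2+\|x-z\|^2/\tau^2\big\}.$$
As functions of $\tau$, $\Psi_\tau$ is nonincreasing and $\tau^2\Psi_\tau$ is nondecreasing.

The flow is nonexpansive, so $\|\nabla f(S_hy)\|$ is nonincreasing in $h$. Differentiating and using convexity shows that, for $y,z\in\mathcal V$, the left side below is nonincreasing in $h$. Hence
$$h^2\|\nabla f(S_hy)\|^2+2h\big(f(S_hy)-f(z)\big)+\|S_hy-z\|^2\le\|y-z\|^2.\tag{8}$$
Using $f(S_hy)-f(z)\ge\langle\nabla f(z),S_hy-z\rangle$ and completing the square gives
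$$\|\nabla f(S_hy)\|^2\le\|\nabla f(z)\|^2+\|y-z\|^2/h^2.\tag{9}$$

We say that a random routine $x\mapsto x^+$ on $\mathcal H$ has *duration* $h$ and *error* $E(x)$ if, conditionally on the past,
$$\mathbb E\|x^+-S_hy\|^2\le\|Px-y\|^2+E(x)\qquad\text{for all }y\in\mathcal V.$$
Under composition, durations add and expected errors add.

**Lemma 7.** *Run routines with positive durations $h_0,\dots,h_{m-1}$ and expected errors $E_0,\dots,E_{m-1}$ from a fixed point $x_0$. Let $x_l$ be the state at time $t_l=h_0+\dots+h_{l-1}$. Then for $\tau>0$,*
$$\mathbb E\Psi_\tau(x_m)\le16\,\Psi_{\tau+t_m}(x_0)+16\sum_{l<m}\frac{E_l}{(\tau+t_m-t_{l+1})^2}.$$

**Proof.** Let $D_l=\tau+t_m-t_l$ and $m_0=m$. Let $m_{j+1}$ be the largest $l$ with $D_l\ge2D_{m_j}$, and stop at $m_J$ when there is none. Then $D_0<2D_{m_J}$. Group $j$ consists of the indices $m_{j+1}\le l<m_j$, where $m_{J+1}=0$. In group $j$ we have $D_{l+1}<2D_{m_j}$.

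Let $z$ attain the minimum in $\Psi_{D_0}(x_0)$. Define
$$y_J=S_{t_{m_J}}z,\qquad y_j=S_{D_{m_{j+1}}-D_{m_j}}Px_{m_{j+1}}\quad(j<J).$$
Then $\mathbb E\|x_{m_j}-y_j\|^2$ is at most the total error of group $j$, plus $\|x_0-z\|^2$ when $j=J$. For $j<J$, inequality (9) gives
$$\|\nabla f(y_j)\|^2\le\|\nabla f(y_{j+1})\|^2+4\|x_{m_{j+1}}-y_{j+1}\|^2/D_{m_{j+1}}^2.$$
Also $\|\nabla f(y_J)\|\le\|\nabla f(z)\|$. Using $y_0$ as the candidate in $\Psi_\tau(x_m)$, we obtain
$$\Psi_\tau(x_m)\le\varsigma^2+\|\nabla f(z)\|^2+4\sum_{j=0}^J\|x_{m_j}-y_j\|^2/D_{m_j}^2.$$
Take expectations and apply the two comparisons for $D_{m_j}$. $\blacksquare$

**Lemma 8.** *Let $0<\vartheta\le10^{-6}$, $\chi\ge1$ and $b>0$. Suppose that for each integer $j\ge0$ there is a routine $\mathcal E_j$ with duration $(1+j)b$ and error $(\vartheta+\chi j^2)b^2\Psi_b(x)$. Let $\delta=\sqrt{\vartheta/\chi}/24$. Then for each integer $A\ge1$ there is a composition $\mathcal R_A$ of at most $3A^{1-\delta}$ of these routines that has duration $Ab$ and error $512\vartheta(Ab)^2\Psi_{Ab}(x)$, and that satisfies*
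$$\mathbb E\Psi_b(\mathcal R_A(x))\le32\,\Psi_{Ab}(x).$$
*The sequence of indices $j$ depends only on $A,\vartheta,\chi$.*

**Proof.** Rescaling $f$ and $\varsigma$, we may assume $b=1$. Put $a=\sqrt{\vartheta/\chi}\le10^{-3}$.

*Construction.* We define blocks $\mathcal B_h$ of duration $h$ together with the routines $\mathcal R_A$. Let $\mathcal B_1=\mathcal E_0$. For $h\ge2$, let $\mathcal B_h$ be $\mathcal R_{h-1-j}$ followed by $\mathcal E_j$, where $j=\lfloor ah\rfloor$. Let $\mathcal R_A$ consist of $\mathcal B_{h_0},\dots,\mathcal B_{h_{N-1}}$, where
$$\varphi(t)=1+\frac{\min\{t,A-t\}^2}{200A},\qquad t_0=0,\qquad h_m=\lfloor\varphi(t_m)\rfloor,\qquad t_{m+1}=t_m+h_m.$$
While $t_m<A$ we have $1\le h_m\le A-t_m$. So $t_N=A$ for some $N$, and the recursion is well founded. The same formulas give $h_N=1$ and $t_{N+1}=A+1$. For $t\in[0,A]$ and $m\le N$,
$$\varphi(t)\le4h_m+(t-t_m)^2/(100A).\tag{10}$$

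*Two sums.* If $h_l\ge2$, then $h_l\le t_l^2/(100A)$. So in $\sum_{l<N}h_l^2/t_{l+1}^2$, these blocks contribute at most $1/100$. The unit blocks contribute at most $2$.

Next fix $m\le N$, and let $s_l=t_{m+1}-t_{l+1}\ge h_m$ for $l<m$. Since $t_m-t_l\le\min\{A,s_l+h_l\}$, inequality (10) gives first $h_l\le5s_l$ and then $h_l\le4h_m+s_l^2/A$. As $s_{l-1}=s_l+h_l\le6s_l$,
$$\sum_{l<m}\frac{h_l^2}{s_l^2}\le\sum_{l<m}\Big[24h_m\Big(\frac1{s_l}-\frac1{s_{l-1}}\Big)+\frac{h_l}A\Big]\le25.$$

*Errors.* We show by induction that $\mathcal B_h$ has error $200\vartheta h^2\Psi_h(x)$. This holds for $h=1$. Assume it for the blocks of $\mathcal R_A$, and put $Q_m=\mathbb E\Psi_{h_m}(x_m)$ and $\Phi=(A+1)^2\Psi_{A+1}(x_0)$. By Lemma 7,
$$Q_m\le\frac{16\Phi}{t_{m+1}^2}+3200\,\vartheta\sum_{l<m}\frac{h_l^2Q_l}{s_l^2}.$$
We have $t_{m+1}^2/(t_{l+1}^2s_l^2)\le2/t_{l+1}^2+2/s_l^2$, and the two sums above total at most $28$. Since $3200\vartheta\cdot32\cdot56\le16$, induction on $m$ gives $Q_m\le32\Phi/t_{m+1}^2$.

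At $m=N$ this is the displayed claim of the lemma. The error of $\mathcal R_A$ is at most
$$32\Phi\,(2\vartheta+200\vartheta/100)=128\vartheta\Phi\le512\vartheta A^2\Psi_A(x_0).$$
In $\mathcal B_h$, where $A=h-1-j$, the final routine adds at most $32\vartheta\Phi(1+h^2)/(h-j)^2\le72\vartheta\Phi$. Since $\Phi\le h^2\Psi_h(x_0)$, the induction closes.

*Length.* By (10), $\varphi(t)\le5h_m$ on $[t_m,t_{m+1}]$ for $m<N$. Therefore
$$\sum_{m<N}h_m^{1-\delta}\le\int_0^A\Big(\frac{\min\{t,A-t\}^2}{1000A}\Big)^{-\delta}dt=\frac{4000^\delta}{1-2\delta}A^{1-\delta}\le e^{12\delta}A^{1-\delta}.$$
We claim that $\mathcal B_h$ contains at most $2h^{1-\delta}-1$ routines. This is clear for $h\le2$. For $h\ge3$, the routine $\mathcal R_A$ has at least two blocks and $A\le(1-a)h$. By induction the count is at most
$$2e^{12\delta}\big((1-a)h\big)^{1-\delta}-2+1\le2h^{1-\delta}-1,$$
because $12\delta=a/2$. Hence $\mathcal R_A$ contains at most $2e^{12\delta}A^{1-\delta}\le3A^{1-\delta}$ routines. $\blacksquare$

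**Proof of Theorem 3.** Let $\vartheta=10^{-6}/513$.

*Local phases.* Take $\mathcal H=\mathcal V=\mathbb R^{d\times n}$, with $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and $f(X)=\frac1n\sum_iF(x_i)$. The gradient and the flow act column by column. Convexity and (8) give
$$\|X-\eta\nabla f(X)-S_\eta Y\|^2\le\|X-Y\|^2+\eta^2\|\nabla f(X)\|^2.\tag{11}$$
So a local stochastic step has duration $\eta$ and error $(1+c)\eta^2(\|\nabla f(X)\|^2+\varsigma^2)$.

Let $b=1/(4L)$ and $m=\lceil8(1+c)/\vartheta\rceil$. Let $\mathcal E_j$ consist of $m$ local steps of size $b/m$ followed by one of size $jb$. Put $\Gamma_t^2=\mathbb E\|\nabla f(X^t)\|^2+\varsigma^2$ and $\Gamma=\max_{t\le m}\Gamma_t$. Separating drift and noise gives, for $t\le m$,
$$(\mathbb E\|X^t-X^0\|^2)^{1/2}\le b\Gamma+b\Gamma\sqrt{(1+c)/m}\le2b\Gamma.$$
Hence $\Gamma\le\Gamma_0+2Lb\Gamma$, that is, $\Gamma\le2\Gamma_0$. Smoothness also gives $\|\nabla f(X)\|^2+\varsigma^2\le2\Psi_b(X)$. Thus Lemma 8 applies with $\chi=8(1+c)$.

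Let $A_1=\lceil\kappa/\Lambda\rceil$ and $b'=A_1b\le1/\mu$, and call the resulting routine $\mathcal L$. It has duration $b'$ and error $512\vartheta b'^2\Psi_{b'}(X)$. Its output $Z$ satisfies
$$\mathbb E\|\nabla f(Z)\|^2+\varsigma^2\le64\,\Psi_{b'}(X).\tag{12}$$

*Communication.* Now let $\mathcal V$ consist of the matrices with equal columns, so that $P$ averages the columns. Put $V(X)=\|X-PX\|^2$, and use the norm
$$\|X\|_*^2=\|PX\|^2+V(X)/\vartheta.$$
Let $\Psi^*$ be the corresponding potential. Then $\Psi_{b'}\le\Psi^*_{b'}$ and $V(X)\le\vartheta b'^2\Psi^*_{b'}(X)$.

Let $g=\lceil\ln(n/\vartheta)/(1-\rho)\rceil$, so that $\rho^{2g}\le\vartheta/n$. Let $\mathcal E_j^*$ consist of $\mathcal L$, one step of size $\eta=jb'$ with noise matrix $\Xi$, and $g$ rounds. These rounds preserve the average and multiply $V$ by at most $\vartheta/n$. By independence, $\mathbb E\|P\Xi\|^2=\mathbb E\|\Xi\|^2/n$. Hence for $y\in\mathcal V$ and $y^+=S_{b'+\eta}y$,
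$$\begin{aligned}\mathbb E\|X^+-y^+\|_*^2&\le\mathbb E\|Z-\eta\nabla f(Z)-y^+\|^2+\frac{2\eta^2}{n}\mathbb E\|\Xi\|^2\\&\le\|PX-y\|^2+\big(513\vartheta+192(1+c/n)j^2\big)b'^2\Psi^*_{b'}(X).\end{aligned}$$
The second line uses (11), the error of $\mathcal L$, (12), and $\|X-y\|^2=\|PX-y\|^2+V(X)$.

Apply Lemma 8 again, with $513\vartheta$ in place of $\vartheta$, $\chi=192(1+c/n)$ and $A=\lceil256\Lambda\rceil$. Call the result a *cycle*. Its duration $\tau$ is at least $64/\mu$, so its output satisfies
$$\mathbb E\Psi^*_{b'}(X^+)\le32\Psi^*_\tau(X)\le32\varsigma^2+\mu^2\|X-x^*\|_*^2/128,$$
where $x^*$ is identified with the matrix whose columns all equal $x^*$.

Strong convexity and $b'\le1/\mu$ give $\mu^2\|X-x^*\|_*^2\le2\Psi^*_{b'}(X)$. Initially $\mu^2\|x^0-x^*\|^2\le2\mu\Delta$. After $k$ cycles, therefore,
$$\mathbb E\Psi^*_{b'}\le64^{-k}\mu\Delta+33\varsigma^2.$$
Finish with one more run of $\mathcal L$. By (12) and $F(\bar x)-F^*\le f(X)-F^*\le\|\nabla f(X)\|^2/(2\mu)$,
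$$\mathbb EF(\bar x^T)-F^*\le2^{-k}\Delta+1056\,\varsigma^2/\mu.$$

Finally, take $\gamma=\sqrt{\vartheta/8}/24$. By Lemma 8, $\mathcal L$ takes $O((1+c)(\kappa/\Lambda)^{a_1})$ iterations. A cycle contains $O(\Lambda^{a_n})$ routines $\mathcal E_j^*$, each using $g$ rounds. This gives the stated bounds on $R$ and $T$. $\blacksquare$
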